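# Completion Time in $K$-user Networks with Arrivals: A Square-Root Law for Multi-Phase Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-phase operation, a scheduler moves the transmission rates within the capacity region and uses an independent code in each phase. We determine, to within constant factors, how much this architecture can lose against arbitrary codes when $K$ users receive large files over time. Input constraints are per symbol, and arrivals are announced to all nodes. In every memoryless network, a causal multi-phase schedule with $\sqrt K$ times the bandwidth meets every set of deadlines that any code can meet. Conversely, for each $s<\lfloor\sqrt K\rfloor/2$ we construct a parallel Gaussian interference channel, without relays, feedback or cooperation, in which $s$ times the bandwidth does not keep the delays within any fixed multiple of achievable ones. For Poisson arrivals at no more than three quarters of capacity and $1\le s\le\sqrt K$, the worst-case loss in mean delay is a factor $\Theta(K/s^2)$. Without extra bandwidth, two widely separated file sizes suffice for a loss linear in $K$.

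## I. Introduction

Delay is usually brought into multi-user information theory by dividing the work between two layers. The physical layer supplies a capacity region, and a scheduler selects rates from it as files come and go [3]–[5]. Whether this division is harmless for bursty sources is one form of the question raised by Ephremides and Hajek [2].

Liu and Erkip [1] made the question precise by defining completion time over all codes. For a two-user multi-access channel with both files present at time zero, they proved that two independently coded phases are optimal, and they applied the same approach to Gaussian broadcast and interference channels. They also gave an example in which a relay destroys this optimality, and left general networks open.

When files arrive at different times, no relay is needed for this to happen. Consider
$$Y_1=X_1+P^{1/4}X_2+Z_1,\qquad Y_2=X_2+Z_2,$$
with unit noise variances and input powers $P$. Measure information in units of $\frac12\log(1+P)$ and let $P\to\infty$. Every point of the capacity region then satisfies $r_2\le1$ and $r_1+r_2\le3/2$. Suppose user 2 must send one unit during $[0,1)$, and user 1 half a unit during $[1/2,1)$. Independent phases deliver at most $1/2+3/4$ of the required $3/2$ units. Yet one Gaussian codeword per file suffices if receiver 1 listens from time zero and decodes both files jointly. While it has nothing to receive, it learns about the interference that it will face later.

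In this paper we ask how large such a loss can be in a network with $K$ users, each of which may receive any number of files. The answer has two parts.

1. *Deadlines.* The worst-case bandwidth factor that multi-phase operation needs in order to match arbitrary codes lies between $\lfloor\sqrt K\rfloor/2$ and $\sqrt K$ (Theorems 1 and 2). No other use of the capacity region alone avoids the lower bound (Corollary 1).
2. *Mean delay.* Under Poisson arrivals at no more than three quarters of capacity, multi-phase operation with bandwidth factor $s\in[1,\sqrt K]$ loses a worst-case factor $\Theta(K/s^2)$ (Theorems 3 and 4).

The upper bounds hold for all memoryless networks with per-symbol input constraints, including those with relays and feedback. The lower bounds use a specially constructed parallel Gaussian interference channel at high power, with widely separated file sizes. They apply even to schedulers that know all future arrivals, although the code that outperforms those schedulers is causal.

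Apart from [1], the closest work is that of Langberg and Effros [7], which extends static broadcasting [6] to general networks. With all messages available at time zero, they obtain an inner bound by concatenating block codes and show by example that it is not tight. Compared to [1] and [7], we allow streams of files and find the order of the worst-case loss as a function of the number of users. Staggered arrivals and deadlines are studied at finite blocklength in [8], and interference channels with bursty sources in [9], [10].

Our code borrows three ideas: the inseparability of parallel interference channels [11], cancellation against a second observation of the same interference [12], [13], and prefetching [14]. The additional step is to nest the prefetching over many time scales without losing rate at each scale. Our deadline scheduler combines earliest-deadline-first service [15] with the proportionally fair point [16].

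Section II gives the model. Sections III and IV prove the upper and lower bounds for deadlines, Section V treats Poisson arrivals, and Section VI concludes.

*Notation:* Logarithms are in base 2, $\gamma(x)=\frac12\log(1+x)$, and $[n]=\{1,\dots,n\}$. The length of an interval $I$ is $|I|$.

## II. Problem Formulation and Preliminaries

### A. Networks and Traffic

A *$K$-user network* consists of finitely many nodes joined by a memoryless channel, together with a source node and a destination node for each user $k\in[K]$. A node's input may depend on its past outputs, on the data given to it, and on common randomness $U$ independent of the data. As in [1], inputs may be subject to expected per-symbol cost constraints.

Let $\mathcal C\subset\mathbb R_+^K$ be the standard capacity region. It is closed and convex, and it is closed under decreasing coordinates. We assume that each single-user capacity $r_k^*=\max\{r_k:\mathbf r\in\mathcal C\}$ is positive and finite.

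**Definition 1.** A *traffic pattern* is a finite set of files. File $f$ has a user $k(f)$, a size $\tau_f$ and a window $W_f=[a_f,d_f)$. Its *delay* is $d_f-a_f$.

The pattern is *achievable* if, for every $\eta\in(0,1)$, there are codes for the following task whose error probability vanishes as $m\to\infty$. The files are independent, and file $f$ consists of $\lfloor(1-\eta)m\tau_f\rfloor$ uniform bits. It is given to its source after channel use $\lfloor ma_f\rfloor$, and its destination decodes it after channel use $\lfloor md_f\rfloor$.

The pattern is known to all nodes. A code or schedule is *causal* if its operation up to time $t$ uses only the descriptions of files released by time $t$.

### B. Multi-Phase Schedules

**Definition 2.** A *multi-phase schedule with bandwidth factor $s$* assigns to each file a nonnegative step function $r_f(t)$, vanishing outside $W_f$, such that $\int r_f(t)\,dt\ge\tau_f$ and
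$$\Big(\sum_{f:\,k(f)=k}r_f(t)\Big)_{k\in[K]}\in s\,\mathcal C\qquad\text{for all }t.$$

Such a schedule is implemented with $s$ times as many channel uses per unit time, using an independent block code in each phase of constant rates. For $s=1$, it extends the two-phase operation of [1] and shows that the pattern is achievable.

### C. Two Lemmas

For an interval $I$, define the demand vector $\mathbf b(I)$ by
$$b_k(I)=\sum_{f:\ k(f)=k,\ W_f\subseteq I}\tau_f .$$

**Lemma 1.** If a pattern is achievable, then $\mathbf b(I)\in|I|\,\mathcal C$ for every interval $I$. In particular, $d_f-a_f\ge\tau_f/r^*_{k(f)}$.

*Proof.* Let $I=[a,d)$ and take a code for the pattern. We construct a block code whose messages are the files with windows in $I$.

Using common randomness, the nodes generate dummy values for all other files. They also generate the entire history of inputs and outputs through channel use $\lfloor ma\rfloor$. This is possible because none of the messages affects that history. They then run the given code on the actual channel for uses $\lfloor ma\rfloor+1,\dots,\lfloor md\rfloor$.

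Since the channel is memoryless, all variables have the same joint law as under the given code. Hence the cost constraints hold and the error probability vanishes. The blocklength is $m|I|+O(1)$, and letting $\eta\to0$ gives the claim. ∎

The next lemma is classical [15]. Earliest deadline first (EDF) is the preemptive rule that always serves a pending job with the smallest deadline.

**Lemma 2.** Consider finitely many jobs and a server whose speed is a step function $\sigma(t)$. Suppose that, for every interval $I$ from a release time to a deadline, the jobs with windows in $I$ have total work at most $\int_I\sigma$. Then EDF meets all deadlines.

*Proof.* Suppose deadline $d$ is missed. Let $[a,d)$ be the longest interval ending at $d$ throughout which some work due by $d$ is pending. Then $a$ is a release time. The server spends all of $[a,d)$ on jobs with windows in $[a,d)$ and does not finish them, a contradiction. ∎

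## III. Multi-Phase Operation of an Arbitrary Network

Reserving rate $r_k^*$ for every user meets all achievable deadlines, but may require bandwidth factor $K$. We improve on this by reserving a smaller rate and letting the users share one server for the remainder.

**Theorem 1.** In every $K$-user network, every achievable traffic pattern has a multi-phase schedule with bandwidth factor $\sqrt K$. The schedule is produced by a causal rule that depends on the network only through $\mathcal C$.

*Proof.* Let $\mathbf p$ maximize $\sum_k\log p_k$ over $\mathcal C$. Its coordinates are positive. Differentiating along the segment from $\mathbf p$ to any $\mathbf z\in\mathcal C$ gives
$$\sum_{k}\frac{z_k}{p_k}\le K. \tag{1}$$
Put $\theta=\sqrt K/2$ and $\phi_k=\min\{1,\theta p_k/r_k^*\}$. Split each file of user $k$ into a private part, containing the fraction $\phi_k$ of its bits, and a shared part containing the rest.

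Serve the private parts of user $k$ by EDF at rate $\phi_kr_k^*$. Lemma 1 gives $\phi_kb_k(I)\le\phi_kr_k^*|I|$, so these parts finish on time by Lemma 2. Their rate vector is at most $\theta\mathbf p$ and therefore lies in $\theta\mathcal C$.

Serve all shared parts by EDF on one server of speed $\theta$, counting one bit of user $k$ as $1/r_k^*$ units of work. This server transmits for one user $k$ at a time, at rate $\theta r_k^*$, so its rate vector also lies in $\theta\mathcal C$. If $\phi_k<1$, then
$$\frac{1-\phi_k}{r_k^*}=\frac{\phi_k(1-\phi_k)}{\theta p_k}\le\frac1{4\theta p_k},$$
and the resulting bound is trivial if $\phi_k=1$. By Lemma 1 and (1), the shared work with windows in $I$ is at most
$$\frac1{4\theta}\sum_k\frac{b_k(I)}{p_k}\le\frac{K|I|}{4\theta}=\theta|I|.$$
Thus the shared parts also finish on time. By convexity, the total rate vector lies in $2\theta\mathcal C=\sqrt K\,\mathcal C$. ∎

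## IV. Coding Across Phases in a Gaussian Interference Channel

We now show that Theorem 1 is tight to within a factor that tends to two. We first define a channel and bound its capacity region. We then construct a code, which is used again in Section V, and finally choose the traffic.

### A. The Channel and Its Capacity Region

There are $K$ transmitter–receiver pairs, $N$ *main* subcarriers, and one *listening* subcarrier for each receiver. Receiver $k$ observes
$$Y_{k,j}=\sum_{l\ge k}X_{l,j}+Z_{k,j}\quad(j\in[N]),\qquad\quad Y'_k=\sum_{l>k}X'_{l,k}+Z'_k. \tag{2}$$
Transmitter $l$ controls the inputs $X_{l,j}$ and $X'_{l,k}$, each with expected per-symbol power at most $P$. The noises are i.i.d. $\mathcal N(0,1)$. There is no feedback, relaying or cooperation. Note that a listening subcarrier carries only interference and noise.

Throughout, we write
$$g=\gamma(P/2),\qquad\Gamma=\gamma(KP).$$
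For fixed $K$, we have $g/\Gamma\to1$ as $P\to\infty$.

**Lemma 3.** The capacity region of (2) contains $(g,\dots,g)$. Every $\mathbf r\in\mathcal C$ satisfies
$$\sum_{k\in S}r_k\le(N+|S|)\,\Gamma\qquad\text{for all }S\subseteq[K].$$

*Proof.* Let each transmitter send the same codeword on main subcarrier 1 and on all its listening inputs. Then $Y_{k,1}-Y'_k$ is $X_{k,1}$ plus noise of variance 2, which proves the first claim.

For the second, consider a code of length $n$ with messages $M_k$. Let $\mathbf Y_k$ and $\mathbf Y'_k$ be the main and listening output sequences of receiver $k$. Fano's inequality gives
$$nr_k-o(n)\le I(M_k;\mathbf Y_k\mid U)+I(M_k;\mathbf Y'_k\mid\mathbf Y_k,U).$$
Given $U$, different transmitters have independent inputs. Hence each output symbol has expected conditional variance at most $1+KP$. The second term is therefore at most $h(\mathbf Y'_k\mid U)-h(\mathbf Z'_k)\le n\Gamma$.

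Let $\mathbf X_l$ be the main input sequence of transmitter $l$, and let $\mathbf Z$ be independent standard Gaussian noise of the same dimension. Put $h_k=h(\sum_{l\ge k}\mathbf X_l+\mathbf Z\mid U)$. The first term equals $h_k-h_{k+1}$. These differences are nonnegative, and their sum over all $k$ is $h_1-h(\mathbf Z)\le nN\Gamma$. Summing over $k\in S$ completes the proof. ∎

We use Lemma 3 in the following form. Suppose a multi-phase schedule with factor $s$ serves a set of files of total size $V$ whose windows lie in $[0,H']$. Let $u_k$ be the measure of the union of those windows that belong to user $k$. At each time, take $S$ to be the set of users with such a window open. Integrating over $[0,H']$ gives
$$V\le s\,\Gamma\Big(NH'+\sum_ku_k\Big). \tag{3}$$

### B. A Code That Prefetches Interference

Let $LN\le K$. Divide the first $LN$ users, in increasing order, into classes $1,\dots,L$ of $N$ users each. Any remaining users have no traffic.

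Let $M$ be a multiple of $N$, and put $T_c=M^{c-1}$. The *frames* of class $c$ are the intervals $[iT_c,(i+1)T_c)$, and its *epochs* are the intervals $[iT_{c+1},(i+1)T_{c+1})$, for integers $i\ge0$. Thus an epoch consists of $M$ frames, which we number $1,\dots,M$. For $c<L$, an epoch of class $c$ is a frame of class $c+1$.

Each epoch has *addresses* $1,\dots,M$. The $j$th user of the class *owns* the addresses $j,N+j,2N+j,\dots$. The $i$th smallest address of a user is *ready* in frame $n$ if $iN\le n$.

**Definition 3.** An *assignment* gives distinct addresses to the $M$ frames of every epoch of every class, and declares each frame active or idle. Only finitely many frames are active. The address of an active frame must be ready in that frame, and the frame belongs to the owner of that address.

**Lemma 4.** Given an assignment, place in each active frame of class $c$ a file of size $NgT_c$ for the user to whom the frame belongs, with that frame as its window. This pattern is achievable in channel (2). The code does not need to know the address or status of a frame before the frame starts.

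*Proof.* *Main subcarriers.* Encode each file of class $c$ with an i.i.d. $\mathcal N(0,P)$ codebook of length $mNT_c$. Arrange the codeword as an array indexed by $(\alpha_{c-1},\dots,\alpha_1)\in[M]^{c-1}$, with $mN$ symbols in each entry. For $c=1$ there is one entry.

In each unit interval of its active frame, the transmitter sends one entry over the $N$ main subcarriers. It selects the entry for which $\alpha_i$ is the address of the current frame of class $i$, for every $i<c$. Since the addresses in each epoch form a permutation of $[M]$, each entry is sent exactly once. A transmitter is silent on all subcarriers outside its active frames.

*Listening subcarriers.* Fix a user $k$ of class $c$ and an epoch of that class. For each $c'>c$, the epoch lies in a single frame of class $c'$. If that frame is active, its transmitter knows its codeword when the epoch starts. It also knows $\alpha_{c'-1},\dots,\alpha_{c+1}$, which are constant during the epoch. With these indices fixed, each value of $\alpha_c$ selects a subarray of $mNT_c$ symbols.

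On listening subcarrier $k$, this transmitter sends the subarrays whose index $\alpha_c$ is owned by $k$. It sends them in increasing order of $\alpha_c$, each in lexicographic order. A subarray takes $N$ frames of class $c$, so all $M/N$ of them fit in the epoch. Other transmitters send zero on this subcarrier. By the end of frame $iN$, receiver $k$ has therefore observed a noisy sum, over all active higher classes, of the subarrays with its $i$th address.

*Decoding.* Consider an active frame of user $k$ with address $\alpha$. No other user of class $c$ is active, and receiver $k$ does not hear lower classes. Its interference in this frame is thus the sum of the subarrays with $\alpha_c=\alpha$. Their entries appear in an order determined by the addresses of the lower classes. This order is common to all interferers and is known to the receiver.

Since $\alpha$ is ready, the receiver has a second noisy observation of the same sum by the end of the frame. Reordering and subtracting leaves its own codeword in i.i.d. noise of variance 2. This channel has capacity $g$ per symbol, so the error probability vanishes. A union bound over the finitely many files completes the proof. ∎

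### C. The Lower Bound

**Theorem 2.** Let $s<\lfloor\sqrt K\rfloor/2$. Take channel (2) with $N=\lfloor\sqrt K\rfloor$ and $P$ sufficiently large. For every $\rho\ge1$, there is an achievable pattern for which no multi-phase schedule with bandwidth factor $s$ exists, even if each deadline is postponed to $a_f+\rho(d_f-a_f)$.

*Proof.* Let $L=N$, and choose $P$ so that $s<gN/(2\Gamma)$. For an integer $B\ge2$, let $M=NB^2$ and $H=M^L$. All frames after time $H$ are idle.

Divide each epoch in $[0,H)$ into $B$ groups of $NB$ consecutive frames. The first group is idle and takes the last $NB$ addresses. For $q\ge2$, group $q$ is active and takes the addresses $(q-2)NB+1,\dots,(q-1)NB$, sorted by owner. These addresses are ready, so Lemma 4 gives an achievable pattern. Its total size is
$$V=LNg\,(1-1/B)\,H.$$

In each active group, each user of the class has one run of $B$ consecutive frames. After the deadlines are postponed, the windows in a run of class $c$ cover at most $(B+\rho)T_c$ time. Class $c$ has at most $H/(BT_c)$ runs, so $\sum_ku_k\le LH(1+\rho/B)$. All postponed deadlines are at most $H+\rho T_L\le H(1+\rho/B)$.

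If a schedule exists, (3) gives
$$s\ \ge\ \frac g\Gamma\cdot\frac{LN}{L+N}\cdot\frac{1-1/B}{1+\rho/B}.$$
The right side tends to $gN/(2\Gamma)>s$ as $B\to\infty$, a contradiction for large $B$. ∎

**Remark 1.** Very high power is needed only for the constant. If $P=2K$, then $g/\Gamma\ge1/3$, and the proof applies to every $s<\lfloor\sqrt K\rfloor/6$.

One might hope to predict achievable deadlines from $\mathcal C$ by some method other than scheduling. The following corollary limits all such methods.

**Corollary 1.** If two $K$-user networks have the same capacity region, then a pattern achievable in one is achievable in the other after all sizes are divided by $\sqrt K$. This statement becomes false if $\sqrt K$ is replaced by any positive $s<\lfloor\sqrt K\rfloor/2$.

*Proof.* See Appendix A. ∎

## V. Mean Delay Under Poisson Arrivals

The traffic in Theorem 2 is synchronized across users. We next show that independent random arrivals also produce a large loss.

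Files of user $k$ arrive during $[0,H)$ as a Poisson process of rate $\lambda_k\ge0$. Their sizes are i.i.d. with finite mean $\bar\tau_k$. All arrival processes and sizes are independent. The *load* is the vector $\boldsymbol\ell=(\lambda_k\bar\tau_k)_{k\in[K]}$.

A policy chooses completion times $d_f$ for each realization of the arrivals. It is a *coding policy* if the resulting pattern is achievable. It is a *multi-phase policy with factor $s$* if the pattern has a schedule as in Definition 2. Its cost is
$$J=E\sum_f(d_f-a_f).$$
The mean delay per file is $J$ divided by $H\sum_k\lambda_k$, so ratios of costs are ratios of mean delays. Let $J^*$ be the infimum over coding policies, and let $J_s$ be the infimum over multi-phase policies with factor $s$. Both infima include non-causal policies.

### A. Upper Bound for an Arbitrary Network

**Theorem 3.** In any $K$-user network, suppose $\boldsymbol\ell\in\kappa\mathcal C$ with $0<\kappa<1$, and let $1\le s\le\sqrt K$. Then a causal multi-phase policy with factor $s$ has cost at most
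$$\frac{8K}{(1-\kappa)^2s^2}\,J^*.$$

*Proof.* We use the following property of a stationary M/G/1 processor-sharing queue [17]. If the server has speed $\sigma$ and work arrives at mean rate $\ell<\sigma$, then a job of work $z$ has mean delay $z/(\sigma-\ell)$. Deleting jobs cannot delay the remaining ones under processor sharing. The formula is therefore an upper bound when arrivals are restricted to $[0,H)$.

Put $\sigma=(1-\kappa)s/2$. Call user $k$ *light* if $\ell_k/r_k^*\le\sigma/(2K)$, and *heavy* otherwise.

All light users share one processor-sharing server of speed $\sigma$, on which a file of size $\tau$ of user $k$ has work $\tau/r_k^*$. By convexity, the rate vector of this server lies in $\sigma\mathcal C$. Work arrives at rate at most $\sigma/2$, so the file has mean delay at most $(2/\sigma)\,\tau/r_k^*$.

Each heavy user has its own processor-sharing server of rate $(s-\sigma)\ell_k/\kappa$. These rates form a vector in $(s-\sigma)\mathcal C$. Since $s\ge1$, the rate of the server exceeds $\ell_k$ by at least
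$$s\Big(\frac{1+\kappa}{2\kappa}-1\Big)\ell_k\ge\sigma\ell_k.$$
A file of size $\tau$ thus has mean delay at most $\tau/(\sigma\ell_k)\le(2K/\sigma^2)\,\tau/r_k^*$.

The total rate vector lies in $s\mathcal C$. As $\sigma\le K$, the cost is at most $(2K/\sigma^2)\,E\sum_f\tau_f/r^*_{k(f)}$. By Lemma 1, the expectation is at most $J^*$. ∎

### B. Lower Bound for the Gaussian Interference Channel

Consider channel (2) with the classes and frames of Section IV-B. Let $w$ be a multiple of $N$, and put $M=w^3$ and $H=M^L$. Each user of class $c$ has
$$\text{file size }NgT_c\qquad\text{and arrival rate }\frac{3}{4NT_c}. \tag{4}$$
Its load is $3g/4$, so $\boldsymbol\ell\in\frac34\mathcal C$ by Lemma 3.

**Lemma 5.** For fixed $N$ and $L$ and all sufficiently large $w$, the traffic (4) has a coding policy, implemented by a causal code, with cost at most $3LH$.

*Proof.* See Appendix B. ∎

**Theorem 4.** Let $s\ge1$ and $K\ge2s$. There are a $K$-user channel of the form (2), a horizon $H$, and Poisson traffic with $\lceil2s\rceil$ distinct file sizes and load in $\frac34\mathcal C$, such that
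$$J_s\ \ge\ \frac{K}{1600\,s^2}\,J^*.$$
The inequality remains true if $J^*$ is replaced by the infimum over causal codes.

*Proof.* Take $L=\lceil2s\rceil$ and $N=\lfloor K/L\rfloor$. Since $L\le K$ and $L\le3s$, we have $N\ge K/(6s)$. Choose $P$ so that $\Gamma\le1.1g$, and let $\beta=N/(11s)$. Use the traffic (4), with $w$ large enough that Lemma 5 applies and $M\ge44\beta$.

Fix a multi-phase policy with factor $s$. Call a file of class $c$ *fast* if its delay is at most $\beta T_c$, and let $V$ be the total size of the fast files. Their windows lie in $[0,H(1+\beta/M)]$ and have total length at most $\beta V/(Ng)$. For every realization, (3) gives
$$V\le s\Gamma NH\Big(1+\frac\beta M\Big)+\frac{s\Gamma\beta}{Ng}\,V\le\frac98\,sNgH+\frac V{10}.$$
Hence $V\le\frac54sNgH\le\frac58LNgH$.

The expected total size of all files is $\frac34LNgH$. The files that are not fast therefore have expected total size at least $\frac18LNgH$. Each of them has delay greater than $\beta/(Ng)$ times its size, so $J_s\ge\beta LH/8$.

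Dividing by the cost in Lemma 5 gives a ratio of at least
$$\frac\beta{24}=\frac N{264\,s}\ge\frac K{1584\,s^2}.\qquad∎$$

**Remark 2.** For $s=1$, the example has just one class of short files and one class of long files. Each class alone would occupy the main subcarriers for three quarters of the time. A multi-phase scheduler must consequently serve a constant fraction of the data at a rate that is smaller than the single-user capacity by a factor of order $K$. The code serves both classes on the main subcarriers simultaneously.

## VI. Conclusions and Discussions

### A. Summary

With arrivals, the optimality of independent phases found in [1] gives way to a loss that is polynomial in the number of users. A bandwidth factor of $\sqrt K$ always suffices to meet achievable deadlines, and $\lfloor\sqrt K\rfloor/2$ can be necessary. For Poisson traffic at no more than three quarters of capacity, the worst-case loss in mean delay falls from order $K$ at $s=1$ to a constant at $s=\sqrt K$. Single-hop interference channels attain both orders, so relays and feedback can enlarge the worst case by only a constant factor.

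### B. Scope and Open Questions

The lower bounds are worst-case statements. They use a channel with order $K$ subcarriers and widely separated time scales, and Theorem 2 uses $\lfloor\sqrt K\rfloor$ such scales. The constants in Section V have not been optimized. The lower bounds concern rates chosen from $\mathcal C$, and we do not claim them for schemes that carry decoded side information between phases, as in [7].

We have not determined the leading constant for deadlines, which lies between $1/2$ and $1$. We also do not know whether a loss polynomial in $K$ occurs in scalar Gaussian interference channels with constant gains. The example in Section I shows that some loss does occur there.

## Appendix A: Proof of Corollary 1

The first statement follows by dividing all rates in Theorem 1 by $\sqrt K$. For the second, let $\mathcal C$ be the capacity region of the channel in Theorem 2. It suffices to construct a network with capacity region $\mathcal C$ in which every achievable pattern has a multi-phase schedule with factor 1.

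Fix an integer $q\ge\max_kr_k^*$. A controller node, which has no data and no channel output, selects an input $\mathbf z\in\mathcal C$ in each channel use. User $k$ has a separate link with a $q$-bit input. The link delivers this input with probability $z_k/q$ and erases it otherwise. Only destinations have outputs. Holding $\mathbf z$ constant achieves the rate vector $\mathbf z$.

Consider a code for an achievable pattern. The controller's inputs $\mathbf z(n)$ are functions of $U$, so the erasure locations are independent of the files given $U$. Apply Fano's inequality to the files of user $k$ with windows in $I=[a,d)$. Condition on $U$, all other files, the erasure locations and the outputs before $I$. Counting unerased bits gives
$$(1-\eta)\,m\,b_k(I)\le\sum_{n=\lfloor ma\rfloor+1}^{\lfloor md\rfloor}E\,z_k(n)+o(m).$$

Average $E\,\mathbf z(n)$ over each of the finitely many intervals between consecutive release times and deadlines. Since $\mathcal C$ is compact and convex, we may pass to subsequential limits in $\mathcal C$, first as $m\to\infty$ and then as $\eta\to0$. This yields a step function $\mathbf z(t)\in\mathcal C$ with $b_k(I)\le\int_Iz_k$ for every interval $I$ from a release time to a deadline.

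Lemma 2, applied to each user, now gives a schedule with factor 1. Applying the same bound to patterns with a single common window shows that the capacity region is exactly $\mathcal C$. ∎

## Appendix B: Proof of Lemma 5

By Lemma 4, it suffices to construct a causal assignment separately for each class. Fix a class $c$ and measure time in its frames. Each of its $N$ users then has arrival rate $3/(4N)$. A file is *waiting* at an integer time $t$ if it arrived before $t$ and has not been sent in a frame ending by $t$.

*The assignment.* Call the first $128w$ and last $8w$ frames of each epoch *closed*, and the others *open*.

- At the start of an open frame, examine the oldest waiting file of the class, if there is one. If its user has an unused address and the smallest such address is ready, the frame takes that address and carries the file.
- Every other frame is idle. It is *charged* to a user with the most unused addresses, and takes that user's largest unused address.

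An open frame is *blocked* if it is idle although a file is waiting. The *reference queue* has the same arrivals and closed frames, but sends the oldest waiting file in every open frame without regard to addresses.

*Step 1: A regularity event.* Let $\mathcal E$ be the event that each user has at most $(7x/8+w)/N$ arrivals in every interval of length $x$ with integer endpoints. Since $\frac34(e^{1/4}-1)<\frac7{32}$, the Chernoff bound with parameter $1/4$ bounds the failure probability for one user and one interval by $e^{-w/(4N)}$. Arrivals occupy at most $M^L$ frames, so
$$\Pr(\mathcal E^c)\le NM^{2L}e^{-w/(4N)}. \tag{5}$$
In Steps 2 and 3 we assume that $\mathcal E$ holds and that $w$ is large.

*Step 2: The reference queue empties often.* For an integer $t$, let $t-x(t)$ be the last integer time, no later than $t$, at which the reference queue has no waiting file. Every file that this queue sends after time $t$ arrived no earlier than $t-x(t)$.

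Suppose $x=x(t)\ge1$, and let $b$ be the number of closed frames in $[t-x,t)$. At least $x-1-b$ files are sent in this interval, and another is waiting at $t$. All of them arrived in the interval. Thus $x-b\le7x/8+w$, that is,
$$x\le8(b+w).$$
Any $M$ consecutive frames contain $136w$ closed frames, and $x(t)$ increases by at most one per frame. It follows that $x(t)\le1096w$ for all $t$.

If the position of $t$ within its epoch lies in $[1224w,\,M-8w]$, then $b=0$, and so
$$x(t)\le8w. \tag{6}$$

*Step 3: No frame is blocked.* Suppose the first blocked frame is frame $n$ of some epoch, and let $j$ be the user of the oldest waiting file. Measure time from the start of this epoch. Before frame $n$ the system agrees with the reference queue, and $128w<n\le M-8w$.

Let $i$ be the number of files of user $j$ that the reference queue sends in frames $1,\dots,n$. They arrived no earlier than $-16w$. This follows from (6) at time $-8w$, and is trivial in the first epoch. Hence
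$$Ni\le\tfrac78(n+16w)+w=\tfrac78n+15w\le n. \tag{7}$$
Active frames take a user's addresses from the bottom, and idle frames take them from the top. If $j$ has any address left, its smallest one is therefore its $i$th, which is ready by (7). It remains to show that an address is left.

Let $n_0<n$ be the last idle frame of this epoch charged to $j$, with $n_0=0$ if there is none. If $n_0\ge1$, then $M-n_0+1$ addresses were unused before that frame, and $j$ had the most. In either case, $j$ has at least $\lfloor(M-n_0)/N\rfloor$ unused addresses at time $n_0$.

Let $i'$ count the files of $j$ that the reference queue sends in frames $n_0+1,\dots,n$. If $n_0\ge1224w$, then (6) gives
$$Ni'\le\tfrac78(n-n_0+8w)+w\le n-n_0+8w\le M-n_0.$$
If $n_0<1224w$, then (7) gives $Ni'\le\frac78M+15w\le M-n_0$, because $M=w^3$ and $w$ is large. Thus $i'\le\lfloor(M-n_0)/N\rfloor$, and an address is left for frame $n$. This is a contradiction.

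*Step 4: The mean delay.* Let $Q_0$ be the first-come-first-served queue with the same arrivals in which every frame is available. It is a slotted M/D/1 queue with arrival rate $\lambda=3/4$. Its stationary mean delay is $\frac32+\frac{\lambda}{2(1-\lambda)}=3$ frames [18, Section 3.5]. Restricting the arrivals to the horizon cannot increase any delay.

On $\mathcal E$, our system equals the reference queue, and Step 2 bounds every delay by $1097w$. Whenever the reference queue has no waiting file, neither does $Q_0$. A file arriving at least $1225w$ frames from every epoch boundary lies between two such times with only open frames between them. It therefore has the same delay as in $Q_0$.

On $\mathcal E$ there are $O(w)$ other files per epoch, which add $O(w^2)$ to the total delay per epoch. An epoch within the horizon has $3w^3/4$ arrivals in expectation, so they add $O(1/w)$ to the mean delay.

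It remains to account for $\mathcal E^c$. If a file is waiting at the start of an epoch, the first open frame is always active. Indeed, each user owns $M/N>128w$ addresses, and its smallest is ready by then. If $Z$ files arrive in all, their total delay is thus at most $MZ(Z+1)$. The variable $Z$ is Poisson with mean at most $M^L$. By (5) and the Cauchy–Schwarz inequality,
$$E\big[MZ(Z+1)\,\mathbf 1_{\mathcal E^c}\big]\to0\qquad\text{as }w\to\infty.$$

The mean delay is therefore at most 4 frames for large $w$. In the original time units, class $c$ has $3H/(4T_c)$ files in expectation, with mean delay at most $4T_c$. Each class contributes at most $3H$ to the cost, and the total is at most $3LH$. ∎
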